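# A Short Proof of the Testing Error Bounds for Stagewise Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Yan, Jin and Yang (2018) bounded the testing error of a stagewise regularized version of SGD for convex losses and for two classes of non-convex objectives. They use three separate optimization analyses, two stability recurrences, and the non-convex stability theory of Hardt, Recht and Singer. We derive all three bounds from one telescoping inequality and one counting argument. Under the error bound condition on which the original analysis rests, every parameter and constant is preserved, and the non-convex bound becomes explicit. We also prove that the Polyak-Łojasiewicz (PL) condition implies an error bound. This step needs two corrections to its original statement, and neither changes the rates.

## 1. Introduction

We study the testing error of a model trained on the empirical risk problem

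$$\min_{w\in\Omega}F_S(w):=\frac1n\sum_{i=1}^n f(w,z_i).\tag{1}$$

Here $\Omega\subseteq\mathbb R^d$ is closed and convex, $f$ is a smooth loss, and $S=(z_1,\dots,z_n)$ is an i.i.d. sample.

In practice, stochastic gradient descent (SGD) is often run on (1) in stages, with the step size cut by a constant factor after each stage. Yuan et al. (2018) analyzed such a scheme, which they call START, under a PL-type condition with a small constant $\mu$. Their main result is that $O(1/(\mu\epsilon))$ iterations give optimization error $\epsilon$, together with a generalization error of

- $O(\log(1/\epsilon)/(n\mu))$ for convex losses;
- $O(1/(n\mu\epsilon))$ for one-point weakly quasi-convex objectives and for weakly convex objectives.

By comparison, the PL analysis of SGD with step size $\Theta(1/t)$ requires $O(1/(\mu^2\epsilon))$ iterations (Karimi et al., 2016).

### 1.1 Our Contributions

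We give a shorter proof of this result, based on two observations.

First, the three function classes satisfy a common one-point inequality. A single telescoping sum therefore replaces three one-stage lemmas, and a single induction replaces three. The auxiliary full-gradient iterate of the original proof is not needed, nor is the external lemma that controls it.

Second, each iteration reads exactly one example, so the generalization error can be bounded by charging each iteration to that example. No stability recurrence has to be solved. For non-convex losses, we never estimate how fast two runs diverge. This also removes the hypothesis $\mu\ll1$ and a hidden factor $e^{2G^2/L}$.

The only result we use without proof is the textbook co-coercivity of convex gradients, which the original proof also needs. In particular, we prove the implication from PL to the error bound, which Yuan et al. cite. As they state it, the implication is off by a factor of 4 and fails when constraints are active. Section 5 gives counterexamples and the corrected result.

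### 1.2 Other related works

The tools below are known, and our contribution is their combination into one short argument. We know of no later proof of the whole theorem, although Zhao et al. (2020) analyze a variant with growing batch sizes.

For optimization, we use the three-point inequality of Chen and Teboulle (1993) and absorb the gradient noise by completing a square, as in Lan (2012). Hardt et al. (2018) analyzed SGD on weakly quasi-convex functions. The halving induction is that of Hazan and Kale (2011) and Yuan et al. (2018).

For generalization, the replace-one identity is from Bousquet and Elisseeff (2002). The use of non-expansive steps is from Hardt et al. (2016), as is the remark that two runs agree until the changed example is drawn. The work closest to our non-convex argument is Lei (2023, Corollary 4.15), which turns this remark into an $O(T/n)$ stability bound for $T$ steps of SGD. Summing the charges over examples along a fixed schedule appears in Nikolakakis et al. (2023).

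For the implication from PL to quadratic growth, we use the finite-dimensional form of the variational argument of Ekeland (1974) and Ioffe (2000). See Liao et al. (2024) for a recent treatment and Karimi et al. (2026) for the history.

## 2. Preliminaries and Notations

Let $F(w)=\mathrm E_z f(w,z)$ be the testing error. The minimum $F_S^*$ of (1) is assumed to be attained, on a set $W^*$. Write

$$\Delta(w)=F_S(w)-F_S^*,\qquad \operatorname{dist}(w)=\min_{u\in W^*}\|w-u\|.$$

We write $\mathrm E_{\mathcal A}$ for expectation over the random choices of the algorithm, which are independent of $S$. Any output $w$ satisfies

$$\mathrm E F(w)=\mathrm E F_S^*+\mathrm E\Delta(w)+\underbrace{\mathrm E[F(w)-F_S(w)]}_{\varepsilon_{gen}}.\tag{2}$$

Conditions on $F_S$ are required for almost every $S$. The constants and the initial point $w_0\in\Omega$ do not depend on $S$.

**Assumption 1.** On $\Omega$, and for every $z$:

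1. $\nabla f(\cdot,z)$ is $L$-Lipschitz;
2. $\|\nabla f(w,z)\|\le G$ and $|f(w,z)|\le1$;
3. $\frac1n\sum_i\|\nabla f(w,z_i)-\nabla F_S(w)\|^2\le\sigma^2$;
4. $\Delta(w_0)\le\epsilon_0$.

The *error bound condition* is

$$\operatorname{dist}(w)^2\le\frac{\Delta(w)}{2\mu}\qquad\text{for all }w\in\Omega.\tag{3}$$

**Remark 1:** Yuan et al. use the PL condition in their analysis of START only through (3), as they note in their Remark 6. It is also (3) that they measure in their experiments.

We use the following standard fact (Baillon and Haddad, 1977; see Pérez-Aros and Vilches, 2019, Theorem 3.1, for this form). If $h$ is convex with $L$-Lipschitz gradient on an open convex set, then on that set

$$\|\nabla h(x)-\nabla h(y)\|^2\le L\,(\nabla h(x)-\nabla h(y))^\top(x-y).$$

Expanding the square shows that $x\mapsto x-\eta\nabla h(x)$ is non-expansive for $0\le\eta\le2/L$. By continuity, this extends from the interior of $\Omega$ to $\Omega$. If the interior is empty, we apply the fact in the affine hull of $\Omega$, which does not change the iterates.

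## 3. Review: START and Its Testing Error

START has a regularization parameter $\gamma\in(0,\infty]$ and runs stages $k=1,\dots,K$. Stage $k$ uses $\eta=\eta_k$ and $T=T_k$, and begins at $x_1=w_{k-1}$. For $t=1,\dots,T$, it draws a fresh uniform index $i_t\in\{1,\dots,n\}$, sets $g_t=\nabla f(x_t,z_{i_t})$, and computes

$$x_{t+1}=\arg\min_{x\in\Omega}\ g_t^\top x+\frac{\|x-x_t\|^2}{2\eta}+\frac{\|x-x_1\|^2}{2\gamma}.\tag{4}$$

Completing the square gives the equivalent form

$$x_{t+1}=\Pi_\Omega\big[(1-\beta)(x_t-\eta g_t)+\beta x_1\big],\qquad\beta=\frac{\eta}{\eta+\gamma},\tag{5}$$

where $\Pi_\Omega$ is the Euclidean projection. There are three cases.

- **(C) Convex.** Every $f(\cdot,z)$ is convex.
- **(Q) One-point weakly quasi-convex.** For some $\theta>0$ and some minimizer $w^*$, every $w\in\Omega$ satisfies $\nabla F_S(w)^\top(w-w^*)\ge\theta\Delta(w)$ and $\|w-w^*\|^2\le\Delta(w)/(2\mu)$. In particular, $W^*=\{w^*\}$.
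- **(W) Weakly convex.** $F_S+\frac\rho2\|\cdot\|^2$ is convex for some $0\le\rho\le\mu/4$.

In (C) and (W), the stage returns $w_k=\frac1T\sum_{t=1}^Tx_{t+1}$. In (Q), it returns one of $x_1,\dots,x_T$ uniformly at random.

Fix $0<\epsilon<\epsilon_0$. Let $\epsilon_k=\epsilon_0/2^k$, $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, and $N=\sum_{k=1}^KT_k$. The parameters of Yuan et al. are as follows, with $0<\alpha\le1$.

| Case | $\gamma$ | $\eta_k$ | $\eta_kT_k$ | Restriction | Bound on $N$ |
|---|---|---|---|---|---|
| (C) | $\ge\frac{3}{2\mu}$ | $\frac{\alpha\epsilon_k}{3\sigma^2}$ | $\frac3{2\mu}$ | $\alpha\le\frac{3\sigma^2}{\epsilon_0L}$ | $\frac{18\sigma^2}{\alpha\mu\epsilon}$ |
| (Q) | $\ge\frac3{2\theta\mu}$ | $\frac{2\theta\epsilon_k}{3G^2}$ | $\frac3{2\theta\mu}$ | none | $\frac{9G^2}{\theta^2\mu\epsilon}$ |
| (W) | $\frac4\mu$ | $\frac{\alpha\epsilon_k}{4\sigma^2}$ | $\frac1\mu$ | $\alpha\le\frac{2\sigma^2}{\epsilon_0L}$ | $\frac{16\sigma^2}{\alpha\mu\epsilon}$ |

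The last column follows from $\sum_k1/\epsilon_k<2/\epsilon_K<4/\epsilon$. As in the original paper, the $T_k$ are treated as integers. Remark 4 covers rounding.

**Theorem 1 (Yuan et al., 2018).** *Under Assumption 1 and (3), START with these parameters satisfies $\mathrm E_{\mathcal A}\Delta(w_K)\le\epsilon$ and*

$$\mathrm EF(w_K)\le\mathrm EF_S^*+\epsilon+\begin{cases}\dfrac{3G^2K}{n\mu}&\text{in case (C)},\\[2ex]\dfrac{2N}{n}&\text{in cases (Q) and (W)}.\end{cases}$$

**Remark 2:** Put $\bar\alpha=\theta^2$ in (Q) and $\bar\alpha=\alpha$ in (W). Then $2N/n=O(1/(n\bar\alpha\mu\epsilon))$, which is the original form of the non-convex bound. Taking $\epsilon=1/\sqrt{n\bar\alpha\mu}$ gives excess risk $O(1/\sqrt{n\bar\alpha\mu})$. In (C), taking $\epsilon=1/(n\mu)$ gives $O(\log(n\mu)/(n\mu))$.

## 4. START for Convex and Non-Convex Functions

We treat the three cases together. The two lemmas of this section are proved in Appendix A.

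### 4.1 Convergence of Optimization Error

Set $\theta=1$ outside case (Q), and $\rho=0$ outside case (W). In every case,

$$\theta\Delta(x)\le\nabla F_S(x)^\top(x-u)+\frac\rho2\|x-u\|^2\qquad(x\in\Omega,\ u\in W^*).\tag{6}$$

In (Q) this is the definition. In (C) and (W) it is the gradient inequality for the convex function $F_S+\frac\rho2\|\cdot\|^2$. Let $V=G^2/2$ in (Q), and $V=\sigma^2$ otherwise.

**Lemma 2.** *Let Assumption 1 hold and let $\rho\le1/\gamma$. In (C) and (W), also let $\eta_k\le1/(2L)$. Then*

$$\theta\,\mathrm E_{\mathcal A}[\Delta(w_k)\mid w_{k-1}]\le\Big(\frac1\gamma+\frac1{\eta_kT_k}+\frac\rho{T_k}\Big)\frac{\operatorname{dist}(w_{k-1})^2}{2}+\eta_kV.$$

Quadratic growth turns this into a halving of the error bound at every stage.

**Theorem 3.** *Suppose $\frac\nu2\operatorname{dist}(w)^2\le\Delta(w)$ on $\Omega$ for some $\nu>0$. Suppose every stage satisfies the hypotheses of Lemma 2 and*

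$$\frac2{\theta\nu\gamma}+\frac2{\theta\nu\eta_kT_k}+\frac{2\rho}{\theta\nu T_k}+\frac{\eta_kV}{\theta\epsilon_k}\le1.\tag{7}$$

*Then $\mathrm E_{\mathcal A}\Delta(w_k)\le\epsilon_k$ for every $k$.*

**Proof.** The claim holds for $k=0$. If it holds for $k-1$, then $\frac12\mathrm E_{\mathcal A}\operatorname{dist}(w_{k-1})^2\le\epsilon_{k-1}/\nu=2\epsilon_k/\nu$. Lemma 2 then bounds $\mathrm E_{\mathcal A}\Delta(w_k)$ by $\epsilon_k$ times the left side of (7). ∎

### 4.2 Analysis of Generalization Error

Let $m_{k,i}$ be the number of times stage $k$ draws the index $i$, so that $\sum_im_{k,i}=T_k$.

**Lemma 4.** *Let Assumption 1(1) and 1(2) hold. Run START with the same random choices on two samples that differ only in position $i$. For every $z$, the outputs satisfy*

$$|f(w_K,z)-f(w_K',z)|\le\sum_{k=1}^Kc_k\,m_{k,i}$$

*with $c_k=2$. If every $f(\cdot,z)$ is convex and every $\eta_k\le2/L$, this also holds with $c_k=2G^2\eta_k$.*

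**Theorem 5.** *With either choice of $(c_k)$ allowed by Lemma 4, $\varepsilon_{gen}\le\frac1n\sum_kc_kT_k$.*

**Remark 3:** The proof does not use the distribution of the indices. The bound holds for any schedule that is independent of the data, including cyclic passes and reshuffling.

**Proof.** Let $w_K^{(i)}$ be the output when $z_i$ is replaced by an independent copy and the random choices are kept. It has the same law as $w_K$ and is independent of $z_i$. Hence $\mathrm EF(w_K)=\mathrm Ef(w_K^{(i)},z_i)$, and

$$\varepsilon_{gen}=\frac1n\sum_i\mathrm E\big[f(w_K^{(i)},z_i)-f(w_K,z_i)\big]\le\frac1n\,\mathrm E\sum_kc_k\sum_im_{k,i}=\frac1n\sum_kc_kT_k.\qquad∎$$

### 4.3 Putting Them Together

**Proof of Theorem 1.** The table gives $\rho\le1/\gamma$ in every case, and $\eta_k\le\eta_1\le1/(2L)$ in (C) and (W). Condition (3) is the growth hypothesis of Theorem 3 with $\nu=4\mu$. Since $T_k\ge1$, the four terms of (7) are at most

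$$\tfrac13,\ \tfrac13,\ 0,\ \tfrac13\quad\text{in (C) and (Q)},\qquad\qquad\tfrac18,\ \tfrac12,\ \tfrac18,\ \tfrac14\quad\text{in (W)}.$$

Each list sums to 1, so $\mathrm E_{\mathcal A}\Delta(w_K)\le\epsilon_K\le\epsilon$.

Theorem 5 gives $\varepsilon_{gen}\le2N/n$ in every case. In (C) it also gives $\varepsilon_{gen}\le\frac{2G^2}n\sum_k\eta_kT_k=\frac{3G^2K}{n\mu}$. Substituting into (2) finishes the proof. ∎

**Remark 4:** Rounding each $T_k$ up preserves (7). It adds at most $K$ to $N$, and at most $2G^2/(nL)$ to the bound in (C).

## 5. START under the PL Condition

Yuan et al. state that (3) follows from

$$2\mu\Delta(w)\le\|\nabla F_S(w)\|^2\qquad\text{for all }w\in\Omega.\tag{8}$$

This needs two corrections. The first concerns the constant. The function $\mu w^2/2$ on $[-1,1]$ satisfies (8), but $\operatorname{dist}(w)^2=2\Delta(w)/\mu$, which is four times the bound in (3).

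The second concerns the constraint. With (8) in place of (3), Theorem 1 is false, whatever the numerical constants.

**Example.** Let $\Omega=\{(a,b):0\le a\le Rb,\ b\le1\}$, $f((a,b),z)=b^2/2$, and $w_0=(R,1)$. Assumption 1 holds with $L=G=\sigma=1$ and $\epsilon_0=1/2$. Cases (C) and (W) both apply, and (8) holds for every $\mu\le1$.

By (5), an iteration of stage $k$ increases the largest distance reached from $w_0$ by at most $\eta_k$. Thus $\|w_K-w_0\|\le B:=\sum_k\eta_kT_k$, and $B$ does not depend on $R$. The output $w_K=(a,b)$ therefore has $b\ge a/R\ge1-B/R$. So $F(w_K)-F_S^*\to1/2$ as $R\to\infty$, uniformly in $n$. For any $\epsilon<1/2$, both conclusions of Theorem 1 fail once $R$ and $n$ are large.

The remedy is the usual constrained form of the PL condition, which counts only feasible directions:

$$2\mu\Delta(w)\le s(w)^2,\qquad s(w):=\sup_{v\in\Omega\setminus\{w\}}\frac{[\nabla F_S(w)^\top(w-v)]_+}{\|w-v\|}.\tag{9}$$

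Conditions (8) and (9) coincide wherever a short gradient step stays in $\Omega$, and in particular at every interior point. The next lemma is proved in Appendix B.

**Lemma 6.** *If (9) holds on $\Omega$, then $\frac\mu2\operatorname{dist}(w)^2\le\Delta(w)$ on $\Omega$.*

Case (Q) assumes the error bound explicitly, both here and in the original paper, so it needs no correction. The other two cases keep their function classes, step sizes and rates.

**Corollary 7.** *Let Assumption 1 and (9) hold. In (C), take $\gamma\ge6/\mu$ and multiply each $T_k$ by 4. In (W), multiply each $T_k$ by 10. Then $N=O(\sigma^2/(\alpha\mu\epsilon))$, and the conclusions of Theorem 1 hold with $12G^2K/(n\mu)$ in place of $3G^2K/(n\mu)$.*

**Proof.** By Lemma 6, we may repeat the proof of Theorem 1 with $\nu=\mu$. In (C), the bounds on the terms of (7) are unchanged, and now $\sum_k\eta_kT_k=6K/\mu$. In (W), we have $T_k\ge10$, so the terms are at most $\frac12,\frac15,\frac1{20},\frac14$. These sum to 1. ∎

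**Remark 5:** We do not claim that the original numerical constants remain valid under (9) alone.

## 6. Conclusion

The testing error bounds for START follow from one telescoping inequality within a stage and a count of the examples that the algorithm reads. The argument covers the convex case and both non-convex cases at once. It gives the original constants under the error bound condition, and the original rates under the constrained PL condition.

## A. Proofs of Section 4

### A1. Proof of Lemma 2

Condition on $S$ and on $x_1=w_{k-1}$. Let $u$ be a minimizer nearest to $x_1$, and put

$$D_t=\frac{\|x_t-u\|^2}2,\qquad r(x)=\frac{\|x-x_1\|^2}{2\gamma},\qquad p_t=x_{t+1}-x_t,\qquad A_t=g_t^\top p_t+\frac{\|p_t\|^2}{2\eta}.$$

The objective in (4) is $(\frac1\eta+\frac1\gamma)$-strongly convex. Its value at $u$ therefore exceeds its minimum over $\Omega$ by at least $(\frac1\eta+\frac1\gamma)D_{t+1}\ge(\frac1\eta+\rho)D_{t+1}$. Rearranging and adding $\rho D_t$ to both sides gives

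$$g_t^\top(x_t-u)+\rho D_t+A_t+r(x_{t+1})\le\Big(\frac1\eta+\rho\Big)(D_t-D_{t+1})+\frac{D_1}\gamma.$$

Take expectations, use $\mathrm E[g_t\mid x_t]=\nabla F_S(x_t)$ and (6), and average over $t$:

$$\frac1T\sum_{t=1}^T\mathrm E\big[\theta\Delta(x_t)+A_t+r(x_{t+1})\big]\le\Big(\frac1\gamma+\frac1{\eta T}+\frac\rho T\Big)D_1.$$

It remains to show that the left side is at least $\theta\,\mathrm E\Delta(w_k)-\eta V$.

In (Q), this follows from $A_t\ge-\frac\eta2\|g_t\|^2\ge-\eta V$, from $r\ge0$, and from the uniform choice of $w_k$.

In (C) and (W), let $\xi_t=g_t-\nabla F_S(x_t)$. Then

$$A_t=\Big(\nabla F_S(x_t)^\top p_t+\frac{\|p_t\|^2}{4\eta}\Big)+\Big(\xi_t^\top p_t+\frac{\|p_t\|^2}{4\eta}\Big)\ge\Delta(x_{t+1})-\Delta(x_t)-\eta\|\xi_t\|^2.$$

We used smoothness and $\frac1{4\eta}\ge\frac L2$ in the first bracket, and completed the square in the second. The left side is thus at least $\frac1T\sum_t\mathrm E[(\Delta+r)(x_{t+1})]-\eta\sigma^2$. Since $\rho\le1/\gamma$, the function $\Delta+r$ is convex. Jensen's inequality and $r\ge0$ finish the proof. ∎

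### A2. Proof of Lemma 4

If $i$ is never drawn, the two runs coincide. Otherwise the two losses differ by at most $2\le2\sum_km_{k,i}$. This proves the first claim.

For convex losses, let $M$ be the largest distance so far between corresponding points of the two runs. Initially $M=0$. At any iteration,

$$\|(x_t-\eta g_t)-(x_t'-\eta g_t')\|\le M+2\eta G\cdot\mathbf 1[i_t=i].$$

For $i_t\ne i$ this is non-expansiveness of the gradient step, and for $i_t=i$ it is the triangle inequality. The remaining operations, in (5) and in forming $w_k$, are projections and convex combinations with the same weights in both runs. They cannot increase a common bound on distances.

Hence $M$ grows only when $i$ is drawn, and then by at most $2\eta G$. So $\|w_K-w_K'\|\le2G\sum_k\eta_km_{k,i}$, and the second claim follows because $f(\cdot,z)$ is $G$-Lipschitz. ∎

## B. Proofs of Section 5

### B1. Proof of Lemma 6

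Fix $w\in\Omega$ and $0<c<\sqrt{\mu/2}$. The function $v\mapsto\sqrt{\Delta(v)}+c\|v-w\|$ is continuous and coercive, so it has a minimizer $u\in\Omega$. By the triangle inequality,

$$\sqrt{\Delta(u)}-\sqrt{\Delta(v)}\le c\|u-v\|\qquad\text{for all }v\in\Omega.$$

Suppose $\Delta(u)>0$. Differentiating at $u$ along segments of $\Omega$ gives $s(u)\le2c\sqrt{\Delta(u)}<\sqrt{2\mu\Delta(u)}$, which contradicts (9). Hence $u\in W^*$.

Comparing the values of the minimized function at $u$ and at $w$ gives $c\operatorname{dist}(w)\le c\|u-w\|\le\sqrt{\Delta(w)}$. Letting $c\uparrow\sqrt{\mu/2}$ proves the lemma. ∎
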